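# A Simple Scaling Algorithm for M-convex Function Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shioura (2004) proved that an M-convex function in $n$ variables can be minimized in $\mathrm{O}((n^3+n^2\log(L/n))\log(L/n)/\log n)$ time, and also in $\mathrm{O}(n^3\log(L/n))$ time. Here the effective domain has finite $\ell_\infty$-diameter $L$, one of its vectors is given, and a function value is available in unit time. We obtain both bounds from a single algorithm, by a short proof that uses only the exchange axiom. Under the same assumptions, the algorithm in fact needs only $\mathrm{O}(n^2\log(nL))$ function evaluations and $\mathrm{O}(n^2\log n\log(nL))$ time.

**Keywords:** discrete optimization, M-convex function, minimization, greedy algorithm, scaling.

## 1 Introduction

Many discrete optimization problems yield to greedy methods because their solutions have an exchange property. Murota's M-convex functions [5, 6] express this property for nonlinear objectives on the integer lattice. They cover valuated matroids [1] and separable convex resource allocation under submodular constraints [3].

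Let $V=\{1,\dots,n\}$, and write $\chi_w$ for the unit vector of $w\in V$. We call $f:\mathbf{Z}^V\to\mathbf{R}\cup\{+\infty\}$ *M-convex* if $\operatorname{dom}f=\{x\mid f(x)<+\infty\}$ is nonempty and the following axiom holds.

**(M-EXC)** For $x,y\in\operatorname{dom}f$ and $v\in V$ with $x(v)>y(v)$, there is $w\in V$ with $x(w)<y(w)$ and
$$f(x)+f(y)\ge f(x-\chi_v+\chi_w)+f(y+\chi_v-\chi_w).$$

Our problem is to minimize such a function. As in [11], we assume that $\operatorname{dom}f$ is bounded, that a vector $x_0\in\operatorname{dom}f$ is given, and that function evaluations and arithmetic operations take unit time. The diameter
$$L=\max\{\|x-y\|_\infty\mid x,y\in\operatorname{dom}f\}$$
is not part of the input. We exclude trivial cases by assuming $n\ge2$ and $L\ge1$. Logarithms are to base two, and $\log(L/n)$ in a time bound is read as $\max\{1,\log(L/n)\}$.

Polynomial-time solvability is due to Shioura [10]. His "minimizer cut property" bounds a component of a minimizer in terms of the best exchange at the current vector. Moriguchi–Murota–Shioura [4] introduced scaling for a subclass of M-convex functions by means of a proximity theorem. Tamura [12] proved a scaled cut property and reached $\mathrm{O}(n^3\log(L/n))$ time for the whole class. Shioura [11, Theorems 3.2 and 4.3] then gave two scaled greedy algorithms, with running times
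$$\mathrm{O}\!\left(\bigl(n^3+n^2\log(L/n)\bigr)\frac{\log(L/n)}{\log n}\right)\quad\text{and}\quad \mathrm{O}\bigl(n^3\log(L/n)\bigr).\tag{1.1}$$
Oki–Sakaue [8] list these as the best bounds available, and we know of no later improvement in terms of $n$ and $L$. The long-step descent method of Oki–Shioura [9], for integer-valued $f$, has a bound involving the initial slope and the distance to a minimizer.

The purpose of this paper is a simpler proof of (1.1). The two algorithms of [11] rely on the cut properties of [10] and [12], respectively. Both maintain a shrinking region containing a minimizer, and both call a separate routine to compute $L$. The first also computes exchange capacities by binary search and counts two kinds of iterations. We use one algorithm with none of these components. It repeats a single kind of move, and its correctness follows from one inequality (Theorem 2.2), which we prove directly from (M-EXC).

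The idea is to rank the exchanges out of an element $u$ once and to keep using that ranking as the vector moves. The error caused by the outdated ranking is at most the amount already moved out of $u$. To our knowledge this observation is new. It also saves function evaluations: the algorithm makes $\mathrm{O}(n^2\log(nL))$ of them and runs in $\mathrm{O}(n^2\log n\log(nL))$ time, which is within both bounds in (1.1).

Several ingredients are borrowed. Treating one element $u$ at a time, and the fact that a blocked exchange stays blocked, come from [11]. Taking long steps on the basis of unit differences goes back to Hochbaum [3], and scanning in a fixed order to Edmonds' greedy algorithm [2]. Claims 1 and 2 below adapt the exchange arguments of [10, 4], and the error term $(n-1)(\delta-1)$ is that of [4, 12]. Breaking ties by perturbation is standard (cf. [7]).

Section 2 proves the inequality. Section 3 presents the algorithm and derives (1.1).

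## 2 A Cut Property for M-convex Function Minimization

For $x\in\operatorname{dom}f$ and $u\in V$, the *$(x,u)$-order* lists the elements $w\in V$, including $u$, by nondecreasing value of $f(x+\chi_w-\chi_u)$. Ties are broken in favor of the smaller $w$.

Our algorithm sees $f$ only through these orders and through tests of membership in $\operatorname{dom}f$. Add $\varepsilon\sum_{w\in V}w\,x(w)$ to $f(x)$, where $\varepsilon>0$ is small enough to preserve all strict inequalities among the finitely many values of $f$. This preserves (M-EXC), the domain and the orders, and it creates no new minimizer. In the analysis we may therefore assume
$$f(x+\chi_w-\chi_v)\ne f(x)\qquad(x\in\operatorname{dom}f,\ v\ne w).\tag{2.1}$$
We fix one minimizer $x^*$ for the rest of the paper.

For $x\in\operatorname{dom}f$ and $v\in V$, let
$$C(x,v)=\Bigl\{x+\sum_{w\ne v}\lambda_w(\chi_w-\chi_v)\Bigm|\lambda_w\in\mathbf{Z},\ \lambda_w\ge0\Bigr\}\cap\operatorname{dom}f .$$
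These are the vectors of $\operatorname{dom}f$ obtained from $x$ by moving units out of $v$.

**Proposition 2.1.** *Let $z\in C(x,v)$, and suppose $z(w)\ge x(w)+\delta$ for an element $w\neq v$ and a positive integer $\delta$. Then*

(i) $f(z)+f(x)\ge f(z-\chi_w+\chi_v)+f(x+\chi_w-\chi_v)$,

(ii) $x+\delta(\chi_w-\chi_v)\in\operatorname{dom}f$.

*Proof.* Only at $v$ can $z$ be smaller than $x$, so (M-EXC) for $z$, $x$ and $w$ gives (i). In particular $x+\chi_w-\chi_v\in\operatorname{dom}f$. Replacing $x$ by this vector and $\delta$ by $\delta-1$, we get (ii) by induction. □

In the next theorem the order is computed at $x$, but the move is made from $y$. The case $y=x$, $\delta=1$ is a form of the minimizer cut property of [10].

**Theorem 2.2.** *Let $x\in\operatorname{dom}f$, $u\in V$ and $y\in C(x,u)$, and let $\delta$ be a positive integer. Let $v$ be the first element in the $(x,u)$-order such that $y'=y+\delta(\chi_v-\chi_u)$ lies in $\operatorname{dom}f$. Then*
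$$y'(v)-x^*(v)\le x(u)-y(u)+(n-1)(\delta-1).$$

*Proof.* Since $y\in\operatorname{dom}f$, the element $v$ exists and either equals or precedes $u$. Hence $x'=x+\chi_v-\chi_u$ satisfies $f(x')\le f(x)<+\infty$. Let $z$ minimize $f$ over $C(x',v)$.

**Claim 1.** $z(v)\le x^*(v)$.

Otherwise (M-EXC) gives $w\ne v$ with $f(z)+f(x^*)\ge f(z-\chi_v+\chi_w)+f(x^*+\chi_v-\chi_w)$. As $x^*$ is a minimizer, $f(z-\chi_v+\chi_w)\le f(z)$, and the inequality is strict by (2.1). But $z-\chi_v+\chi_w\in C(x',v)$, contrary to the choice of $z$.

**Claim 2.** $z(w)=x'(w)$ *for every $w$ that comes after $v$.*

Suppose $z(w)>x'(w)$. The choice of $z$ and (2.1) give $f(z-\chi_w+\chi_v)>f(z)$. Proposition 2.1 (i) then yields $f(x'+\chi_w-\chi_v)<f(x')$. This reads $f(x+\chi_w-\chi_u)<f(x+\chi_v-\chi_u)$, so $w$ precedes $v$.

We now walk from $y'$ toward $z$. As long as the current vector exceeds $z$ at $v$, use (M-EXC) to move one unit from $v$ to an element at which the current vector is below $z$, staying in $\operatorname{dom}f$. Let $\lambda_w$ be the number of units that $w\ne v$ receives. The walk ends in $C(y',v)$, and we have $\lambda_w\le\max\{0,z(w)-y'(w)\}$. By Claim 1,
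$$y'(v)-x^*(v)\le y'(v)-z(v)\le\sum_{w\ne v}\lambda_w.$$
We bound the $n-1$ terms of the sum.

- If $w$ precedes $v$, then $y'+\delta(\chi_w-\chi_v)=y+\delta(\chi_w-\chi_u)\notin\operatorname{dom}f$. Hence $\lambda_w\le\delta-1$ by Proposition 2.1 (ii).
- If $w$ comes after $v$ and $w\ne u$, then Claim 2 gives $z(w)=x(w)\le y'(w)$. Hence $\lambda_w=0$.
- If $w=u$ comes after $v$, then Claim 2 gives $z(u)=x(u)-1$, while $y'(u)=y(u)-\delta$. Hence $\lambda_u\le x(u)-y(u)+\delta-1$.

Since $x(u)\ge y(u)$, the sum is at most $x(u)-y(u)+(n-1)(\delta-1)$. □

## 3 The Scaling Algorithm

The algorithm keeps a vector $x\in\operatorname{dom}f$ and an integer $\Delta$ that bounds every component of $x-x^*$ from above. The following procedure, with $\Delta\ge1$, improves this bound at one element $u$.

**Procedure** PUSH$(x,u,\Delta)$

**Step 0:** Compute the $(x,u)$-order. Set $y:=x$, $\delta:=\lceil\Delta/(3n)\rceil$ and $m:=\lceil\Delta/(3\delta)\rceil$.

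**Step 1:** Repeat $m$ times: choose the first $v$ in this order with $y+\delta(\chi_v-\chi_u)\in\operatorname{dom}f$, and set $y:=y+\delta(\chi_v-\chi_u)$.

**Step 2:** Return $y$. □

The choice $v=u$ is always available and leaves $y$ unchanged.

**Lemma 3.1.** *Suppose $x(u)-x^*(u)\le\Delta$.*

(i) *The output $y$ of* PUSH$(x,u,\Delta)$ *satisfies $y(w)-x^*(w)\le2\Delta/3$ for $w=u$ and for every $w$ with $y(w)>x(w)$.*

(ii) *The procedure can be run with at most $3n$ function evaluations and in $\mathrm{O}(n\log n)$ time.*

*Proof.* (i): Before each move we have $y\in C(x,u)$ and $x(u)-y(u)\le(m-1)\delta<\Delta/3$. We also have $(n-1)(\delta-1)<\Delta/3$. By Theorem 2.2, the chosen element $v$ satisfies $y(v)-x^*(v)<2\Delta/3$ just after the move. A component increases only when its element is chosen, so the assertion holds for every element chosen at least once. If $u$ is never chosen, then $y(u)=x(u)-m\delta\le x^*(u)+\Delta-\Delta/3$.

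(ii): Sorting takes $n$ evaluations and $\mathrm{O}(n\log n)$ time. Suppose that $w$ is rejected at $y$, that is, $y+\delta(\chi_w-\chi_u)\notin\operatorname{dom}f$. All later vectors lie in $C(y,u)$. If $w$ were accepted later, the resulting vector would exceed $y$ by at least $\delta$ at $w$, contradicting Proposition 2.1 (ii). Each search can therefore resume at the element last chosen. Step 1 thus makes fewer than $n$ rejections and $m\le n$ acceptances. □

The algorithm applies this procedure to all elements and then reduces $\Delta$.

**Algorithm** SCALING

**Step 0:** Find the least $\delta_0\in\{1,2,4,\dots\}$ such that $x_0+\delta_0(\chi_w-\chi_u)\notin\operatorname{dom}f$ for all distinct $u,w\in V$. Set $x:=x_0$ and $\Delta:=n\delta_0$.

**Step 1:** If $\Delta=0$, return $x$.

**Step 2:** For $u=1,\dots,n$, replace $x$ by the output of PUSH$(x,u,\Delta)$.

**Step 3:** Set $\Delta:=\lfloor2\Delta/3\rfloor$ and return to Step 1. □

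**Theorem 3.2.** *Let $f$ be an M-convex function with bounded effective domain, and let $x_0\in\operatorname{dom}f$ be given. Algorithm* SCALING *minimizes $f$ with $\mathrm{O}(n^2\log(nL))$ function evaluations and in $\mathrm{O}(n^2\log n\log(nL))$ time. In particular, it meets both bounds in* (1.1).

*Proof.* We show that at Step 1 we always have
$$x(w)-x^*(w)\le\Delta\qquad(w\in V).\tag{3.1}$$
For the initial vector, apply Theorem 2.2 to each $u$ with $x=y=x_0$ and $\delta=\delta_0$. Then $v=u$, and so $x_0(u)-x^*(u)\le(n-1)(\delta_0-1)\le\Delta$.

Suppose that (3.1) holds before Step 2. By Lemma 3.1 (i), the call for $u$ makes component $u$ of $x-x^*$ at most $2\Delta/3$, and any component that a call increases ends up at most $2\Delta/3$. Thus (3.1) holds before every call, and all components are at most $2\Delta/3$ after the last one. Since they are integers, (3.1) holds after Step 3.

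At termination we have $x\le x^*$. By (M-EXC), $x^*$ cannot exceed $x$ in one component unless it is smaller in another. Hence $x=x^*$.

Every integer greater than $L$ passes the test in Step 0, so $\delta_0\le2L$. Step 0 therefore takes $\mathrm{O}(n^2\log(2L))$ evaluations and time, and Step 2 is executed $\mathrm{O}(\log(nL))$ times. Lemma 3.1 (ii) gives the stated bounds.

Finally, put $\ell=\max\{1,\log(L/n)\}$. Then $\log(nL)\le\ell+2\log n\le3\ell\log n$. The running time is therefore $\mathrm{O}(n^2\ell\log^2n)$, and hence $\mathrm{O}(n^3\ell/\log n)$, which is within both bounds in (1.1). □

## 4 Concluding Remarks

The proof uses Step 0 only to establish (3.1). If an integer $K\ge\max\{2,\|x_0-x^*\|_\infty\}$ is known, for example an upper bound on $L$, we may start with $\Delta=K$. The algorithm then makes $\mathrm{O}(n^2\log K)$ evaluations.

We have reproved the complexity statements of [11, Theorems 3.2 and 4.3] for all M-convex functions with bounded domain, using a different algorithm. That paper also specializes its algorithms to resource allocation and extends them to semistrictly quasi M-convex functions. Those supplementary results are not treated here.

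## References

[1] A. W. M. Dress and W. Wenzel, Valuated matroid: A new look at the greedy algorithm, Appl. Math. Lett. 3 (1990) 33–35.

[2] J. Edmonds, Submodular functions, matroids, and certain polyhedra, in: R. Guy et al., eds., Combinatorial Structures and Their Applications (Gordon and Breach, New York, 1970) 69–87.

[3] D. S. Hochbaum, Lower and upper bounds for the allocation problem and other nonlinear optimization problems, Math. Oper. Res. 19 (1994) 390–409.

[4] S. Moriguchi, K. Murota, and A. Shioura, Scaling algorithms for M-convex function minimization, IEICE Trans. Fundamentals E85-A (2002) 922–929.

[5] K. Murota, Convexity and Steinitz's exchange property, Adv. Math. 124 (1996) 272–311.

[6] K. Murota, Discrete Convex Analysis (SIAM, Philadelphia, 2003).

[7] K. Murota, On steepest descent algorithms for discrete convex functions, SIAM J. Optim. 14 (2003) 699–707.

[8] T. Oki and S. Sakaue, Faster discrete convex function minimization with predictions: The M-convex case, arXiv:2306.05865 (2023).

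[9] T. Oki and A. Shioura, Steepest descent algorithm for M-convex function minimization using long step length, arXiv:2503.01110 (2025).

[10] A. Shioura, Minimization of an M-convex function, Discrete Appl. Math. 84 (1998) 215–220.

[11] A. Shioura, Fast scaling algorithms for M-convex function minimization with application to the resource allocation problem, Discrete Appl. Math. 134 (2004) 303–316. Theorem numbers refer to the manuscript of February 2002.

[12] A. Tamura, Coordinatewise domain scaling algorithm for M-convex function minimization, Math. Program. 102 (2005) 339–354.
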